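# On-Policy Error Without Contraction: A Return-Gap Bound for Coarsely Accurate Models of Switched Hyperbolic Systems at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a learned model predicts the return of a fixed finite-action policy on an unstable deterministic plant. Such a closed loop switches abruptly and separates nearby trajectories, so contraction-based bounds do not apply. We assume that the actions apply smooth maps that are uniformly hyperbolic in common coordinates. The policy compares Lipschitz functions with thresholds and traps the state in a bounded region.

We prove two results for Lebesgue-almost every choice of thresholds, in any dimension. First, finitely many invariant measures describe the time averages of almost every trajectory. Second, suppose there is only one such measure $\mu$, and the model has a Lipschitz derivative and lies within a fixed $C^1$ tolerance of the plant. Then, from almost every initial state, its long-run average reward is wrong by at most $C\bar\epsilon^{\,b}$. Here $\bar\epsilon$ is the mean one-step error *under $\mu$*, and $b>0$ does not depend on the particular model. A corresponding bound, with a fluctuation term, holds at every discount factor. We need no noise, and no smoothness, transversality or complexity condition on the switching surfaces.

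## 1 Introduction

A world model is trained to predict one step ahead on the states a policy visits, and is then run for many steps. When does the first kind of accuracy imply the second? The paper *On-Policy Model Error Suffices*, cited below as [OP], gives an answer for contracting closed loops: the leading term of the return gap is the one-step error averaged under the true invariant measure. It excludes chaotic and nonsmooth dynamics.

Both excluded features appear in a basic control task, balancing an unstable plant with finitely many actions (Delchamps, 1990). Two nearby states either receive the same action and drift apart, or receive different actions and jump apart. This creates two obstacles. With irregular decision surfaces, even the true closed loop is not known to have well-defined long-run statistics. Moreover, a tiny model error can flip an action and send the rollout to states on which the model was never trained. The larger errors there can cause further flips.

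**Main focus.** We overcome both obstacles for uniformly hyperbolic plants under confining threshold policies, outside a null set of thresholds. Theorem 1 shows that the closed loop has finitely many physical measures. Theorem 2 bounds the return gap by a power of the on-policy error when that measure is unique, and localizes the model's return otherwise. The model must have a Lipschitz derivative and meet a coarse $C^1$ tolerance. That tolerance stays fixed as the on-policy error tends to zero, so errors of fixed size away from the attractor contribute nothing to the long-run gap.

**Method.** On a hyperbolic plant, the past and future actions determine the present state, whatever the thresholds are. We can therefore average over thresholds while holding the action sequence fixed. This shows that close approaches to a switching surface are exponentially costly. We then show that a model rollout soon starts tracking a true on-policy trajectory, and can stop only by making such an approach.

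## 2 Related work

**Return-gap bounds.** Asadi et al. (2018) combine uniform model error with Lipschitz dynamics. [OP] localizes the error to the invariant measure under contraction. The question studied here comes from that paper, as does the idea of pairing on-policy accuracy with a coarse condition on how the error varies.

**Piecewise hyperbolic systems.** Physical measures and their statistics are studied by Pesin (1992), Sataev (1992), Young (1998), Demers & Liverani (2008) and Baladi & Gouëzel (2010). These works impose conditions on the singularities, typically regularity, transversality to the expanding directions, and a bound on how many pieces can meet under iteration. Tsujii (2000) and Buzzi (2001) show that even piecewise expanding maps can behave pathologically. Cowieson (2002) obtains absolutely continuous invariant measures for generic piecewise smooth expanding maps. Almost-every-parameter results for piecewise *contractions* are due to Nogueira et al. (2014) and Gaivão & Pires (2024), among others.

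**Borrowed mechanisms.** Several ideas in our proof have earlier sources:

- boundaries that no invariant measure charges (Shub & Weiss, 1991);
- universal mixtures of Markov measures (Ryabko, 1988);
- a pressure gap at the boundary (Buzzi et al., 2001);
- splitting words into a good core and exceptional ends (Climenhaga & Thompson, 2012);
- inducing with exponential tails (Young, 1998).

The shadowing and volume estimates follow Bowen (1975). Our contributions are to obtain the pressure gap from a typical threshold alone, and to turn it into an on-policy guarantee.

**Distinctions from close relatives.** *Compare with Park et al. (2024):* they treat smooth hyperbolic maps, and assume $C^1$ accuracy along the model's own rollout and statistically typical shadowing orbits. We allow switching, measure the vanishing error under the true measure, and assume nothing about shadowing orbits.

*Compare with Block et al. (2023):* their simulation bounds for piecewise affine systems use fresh smoothing noise and a Lyapunov condition, and grow polynomially with the horizon. Our dynamics are deterministic and unstable, and our bound on average reward holds at infinite horizon.

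## 3 Problem setup

States are $x=(u,s)\in\mathbb R^{d_u}\times\mathbb R^{d_s}=\mathbb R^d$, with $d_u\ge1$, $d_s\ge0$ and $\|x\|=\max(|u|,|s|)$. Each action $a$ in a finite set $\mathcal A$ applies a map $f_a:\mathbb R^d\to\mathbb R^d$, called a *mode*. The policy is

$$\pi(x)=\Pi\big(\mathbf 1[h_1(x)\ge\theta_1],\dots,\mathbf 1[h_m(x)\ge\theta_m]\big),$$

where the $h_j$ are *guards*, the $\theta_j$ are *thresholds*, and $\Pi:\{0,1\}^m\to\mathcal A$ is arbitrary. A model is a family $(\hat f_a)$, with errors $e_a=\hat f_a-f_a$. The closed loops are $F(x)=f_{\pi(x)}(x)$ and $\hat F(x)=\hat f_{\pi(x)}(x)$. Their returns from a common initial state are

$$J(F)=\sum_{t\ge0}\gamma^t r(F^tx_0),\qquad J(\hat F)=\sum_{t\ge0}\gamma^t r(\hat F^tx_0).$$

### 3.1 Assumptions

**Assumption 1** (Hyperbolic modes). Each $f_a$ has a bounded, Lipschitz derivative. For some $\rho_0<1$, its blocks satisfy, at every point,

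$$\|D_{uu}^{-1}\|+\|D_{uu}^{-1}D_{us}\|\le\rho_0,\qquad \|D_{su}\|+\|D_{ss}\|\le\rho_0. \tag{1}$$

In suitable coordinates this covers $x\mapsto Ax+b_a$ whenever $A$ is unstable and has no eigenvalue on the unit circle. It also covers small smooth perturbations of such plants. The modes need not be invertible or share a linear part.

**Assumption 2** (Lipschitz guards and reward). The functions $h_j$ and $r$ are Lipschitz.

We rescale so that the guards are 1-Lipschitz. The *margin* is $\kappa(x)=\min_j|h_j(x)-\theta_j|$, so that $\|y-x\|<\kappa(x)$ implies $\pi(y)=\pi(x)$.

**Assumption 3** (Confinement). There is a nonempty bounded open set $\Omega$ with $\overline{F(\Omega)}\subset\Omega$.

This is all we ask of the policy's performance.

**Assumption 4** (Coarse model accuracy). Each $D\hat f_a$ is $B$-Lipschitz, and $\sup_{a,x}(\|e_a(x)\|+\|De_a(x)\|)\le\epsilon_0$.

Here $B$ is any fixed number large enough that the true plant is itself a model. The tolerance $\epsilon_0$ is supplied by Theorem 2.

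### 3.2 The invariant measures

The *basin* of a measure $\mu$ is the set of $x\in\Omega$ for which $\frac1T\sum_{t<T}\delta_{F^tx}$ converges weakly to $\mu$. An invariant probability measure is *physical* if its basin has positive volume. For physical measures $\mu_1,\dots,\mu_k$, the on-policy error is

$$\bar\epsilon=\max_i\mu_i(\psi),\qquad \psi(x)=\|\hat F(x)-F(x)\|.$$

When $k=1$, this is the quantity $\bar\epsilon_\mu$ of [OP]. It involves no derivatives.

## 4 Main results

### 4.1 The on-policy return-gap bound

**Theorem 1** (Finitely many physical measures). *Under Assumptions 1 and 2 there is a Lebesgue-null set $Z\subset\mathbb R$, depending only on the modes, the guards and $\Pi$, with the following property. If no $\theta_j$ lies in $Z$ and Assumption 3 holds, then $F$ has finitely many physical measures $\mu_1,\dots,\mu_k$ in $\Omega$. They are ergodic, and their basins cover almost all of $\Omega$.*

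**Theorem 2** (On-policy return-gap bound). *In the setting of Theorem 1, fix $B$. There are $\epsilon_0,b>0$, independent of $r$, and $C<\infty$ such that every model satisfying Assumption 4 has the following properties.*

*(a) For almost every $x_0\in\Omega$, all limit points of $\frac1T\sum_{t<T}r(\hat F^tx_0)$ lie in*

$$\big[\min_i\mu_i(r)-C\bar\epsilon^{\,b},\ \max_i\mu_i(r)+C\bar\epsilon^{\,b}\big].$$

*(b) Suppose $k=1$ and $x_0$ has a bounded density on $\Omega$. Then for all $\gamma\in(0,1)$, with $H=1/(1-\gamma)$,*

$$(1-\gamma)\,\mathbb E\big|J(F)-J(\hat F)\big|\le C\Big(\underbrace{\bar\epsilon^{\,b}}_{\text{on-policy error}}+\underbrace{\sqrt{\log(2H)/H}}_{\text{finite-horizon fluctuation}}\Big). \tag{2}$$

*The constants depend on the true closed loop, including $\theta$, and on $B$. The constant $C$ also depends on $r$ and on the density bound.*

The null set does not depend on the model. The model may therefore be trained, or chosen adversarially, after the thresholds are fixed.

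### 4.2 The three technical ingredients

We work in the setting of Theorem 1 and fix $\rho\in(\rho_0,1)$. The facts used in the following definitions are proved in Appendix A.

- A *word* is a string of actions. An *orbit along a word* applies the corresponding modes, regardless of the policy. Each $\omega\in\mathcal A^{\mathbb Z}$ has a unique bounded true orbit $x_t(\omega)$.
- A *leaf* is the graph of a $C^1$, $\rho$-Lipschitz map $\Gamma:\mathbb R^{d_u}\to\mathbb R^{d_s}$. It is *flat* if $\Gamma$ is constant. Put $\operatorname{dist}(x,\Gamma)=|s-\Gamma(u)|$. Modes map leaves to leaves, and $\Gamma_w$ is the image of $\{s=0\}$ under the true modes along $w$.
- The *weight* $W(w)$ is, up to a bounded factor, the reciprocal of the true volume expansion of leaves along $w$. It satisfies $W(ww')\le W(w)W(w')$. The weight of a family of orbit segments is the sum of $W$ over its distinct words.
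- A segment $(y_t)$ is *admissible* if it lies in $\Omega$ and its actions satisfy $a_t=\pi(y_t)$ whenever $\kappa(y_t)>0$.

**Lemma 1** (Small margins are sparse). *For each $\tau>0$ there are $\delta,C>0$ such that, for all $\omega$ and $n$, at most $\tau n+C$ times $t\in[0,n)$ have $\kappa(x_t(\omega))\le\delta$.*

This replaces the usual complexity hypothesis.

An admissible segment $y_{-\ell},\dots,y_\ell$, whose first $\ell$ actions form the word $w$, is an *$A$-near miss* if $\kappa(y_0)\le A\rho^\ell$ and $\operatorname{dist}(y_0,\Gamma_w)\le A\rho^\ell$.

**Lemma 2** (Near misses are rare). *For each $\tau>0$ there is a tolerance $\epsilon_0$ such that, uniformly over models:*

*(a) admissible segments of length $\ell$ have weight at most $C_\tau e^{\tau\ell}$;*

*(b) $A$-near misses of length $2\ell$ have weight at most $C_{\tau,A}\,\rho^\ell e^{\tau\ell}$.*

This replaces regularity and transversality of the switching surfaces.

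Equip a model rollout $y_t=\hat F^ty_0$ with the successive model images of the flat leaf through $y_0$. Put $\zeta=\rho^{n/8}$. Call time $t$ *$n$-clean* if $\|e_{a_t}(y_t)\|\le\zeta$, the derivative of $e_{a_t}$ along that leaf has norm at most $\zeta$ at $y_t$, and $\kappa(y_t)>\zeta/(1-\rho)$.

**Lemma 3** (Unclean times are rare). *There are $\epsilon_0,c_1,C_1,n_0>0$ with the following property. For every model and every $n\ge n_0$ with $\bar\epsilon\le e^{-C_1n}$, the rollout segments $y_{t-n},\dots,y_{t+n}$ for which $t>n$ is not $n$-clean have weight at most $e^{-c_1n}$.*

This is where on-policy accuracy enters.

### 4.3 Proof sketch

Lemma 2 lets us cut true trajectories into pieces whose lengths have exponential tails, and which can be reassembled along a graph with finitely many vertices. Certain components of this graph give the physical measures.

A model rollout splits into clean stretches and short windows around unclean times. The clean stretches obey the same exponential moment bound as true trajectories. By Lemma 3, the windows are too rare to spoil it. Full proofs are in Appendices A–E.

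### 4.4 Consequences

**Corollary 1** (On-policy training). *Under the hypotheses of Theorem 2 with a unique physical measure $\mu$, the model's long-run reward error is at most $C(\mathbb E_\mu\|\hat F-F\|^2)^{b/2}$ from almost every initial state.*

This is Theorem 2(a) combined with Cauchy–Schwarz.

**Corollary 2** (Greedy policies). *Let the modes satisfy Assumption 1, and let $\pi(x)=\arg\max_a(Q_a(x)+\beta_a)$ with Lipschitz $Q_a$ and a fixed tie-breaking order. For almost every bias vector $\beta$ at which Assumption 3 holds, Theorems 1 and 2 apply.*

Take the guards $Q_a-Q_{a'}$ with thresholds $\beta_{a'}-\beta_a$, for $a\ne a'$. Each threshold avoids $Z$ for almost every $\beta$.

## 5 A worked example

Consider the saddle $f_\pm(u,s)=(\tfrac32u\mp1,\ \tfrac12s\mp1)$. Choose $+$ when $h(u,s)\ge\theta$, where $|\theta|\le0.1$ and $h$ is any Lipschitz function with $|h-u|\le0.1$. The closed loop maps $\Omega=\{|u|<1.5,\ |s|<3\}$ into $\{|u|\le1.3,\ |s|\le2.5\}$. Both theorems therefore apply for almost every $\theta$, however often the level sets of $h$ fold or run parallel to the expanding direction. For $h=u$ the physical measure is unique, because $u$ follows an expanding interval map with one discontinuity (Li & Yorke, 1978) and $s$ is asymptotically determined by past actions.

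The example also shows that some off-policy condition is necessary. A smooth change to the model on a small ball in $\{s>2.5\}$ can create an attracting fixed point while keeping $\bar\epsilon=0$. For $r=s$, the model then predicts an average reward above $2.5$ from an open set of states, although the true average is at most $2$.

## 6 Limitations and extensions

The exponent $b$ and the tolerance $\epsilon_0$ are not explicit, and we claim no uniformity in $\theta$. Hyperbolicity must hold globally in common coordinates, which excludes neutral directions. The model must use the true switching rule. This is automatic when the switching comes from the policy, but not when it comes from unknown contact surfaces. With several physical measures, Theorem 2(a) does not say which one a rollout follows. Process noise and policy optimization are not treated.

## 7 Conclusion

For confining threshold policies on uniformly hyperbolic plants, almost every choice of thresholds gives finitely many steady states. When there is one, on-policy error controls the long-run return of every smooth, coarsely accurate model. In this setting the principle of [OP] holds, with a Hölder rate, without contraction or continuity of the closed loop.

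## References

- [OP] *On-Policy Model Error Suffices: An Invariant-Measure Return-Gap Bound for Model-Based Reinforcement Learning.* Manuscript.
- Asadi, Misra & Littman (2018). Lipschitz continuity in model-based reinforcement learning. *ICML*.
- Baladi & Gouëzel (2010). Banach spaces for piecewise cone-hyperbolic maps. *J. Mod. Dyn.*
- Block, Simchowitz & Tedrake (2023). Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187.
- Bowen (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms.* Springer.
- Buzzi (2001). No or infinitely many a.c.i.p. for piecewise expanding $C^r$ maps in higher dimensions. *Comm. Math. Phys.*
- Buzzi, Paccaut & Schmitt (2001). Conformal measures for multidimensional piecewise invertible maps. *Ergodic Theory Dynam. Systems*.
- Climenhaga & Thompson (2012). Intrinsic ergodicity beyond specification. *Israel J. Math.*
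- Cowieson (2002). Absolutely continuous invariant measures for most piecewise smooth expanding maps. *Ergodic Theory Dynam. Systems*.
- Delchamps (1990). Stabilizing a linear system with quantized state feedback. *IEEE Trans. Automat. Control*.
- Demers & Liverani (2008). Stability of statistical properties in two-dimensional piecewise hyperbolic maps. *Trans. AMS*.
- Gaivão & Pires (2024). Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.
- Li & Yorke (1978). Ergodic transformations from an interval into itself. *Trans. AMS*.
- Mauldin & Urbański (2003). *Graph Directed Markov Systems.* Cambridge University Press.
- Nogueira, Pires & Rosales (2014). Piecewise contractions defined by iterated function systems. arXiv:1408.1663.
- Park, Yang & Chandramoorthy (2024). When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311.
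- Pesin (1992). Dynamical systems with generalized hyperbolic attractors. *Ergodic Theory Dynam. Systems*.
- Ryabko (1988). Prediction of random sequences and universal coding. *Probl. Inf.Transm.*
- Sataev (1992). Invariant measures for hyperbolic maps with singularities. *Russian Math. Surveys*.
- Shub & Weiss (1991). Can one always lower topological entropy? *Ergodic Theory Dynam. Systems*.
- Tsujii (2000). Piecewise expanding maps on the plane with singular ergodic properties. *Ergodic Theory Dynam. Systems*.
- Young (1998). Statistical properties of dynamical systems with some hyperbolicity. *Ann. of Math.*

## A Orbit estimates

Fix a compact $\Omega_1\subset\Omega$ containing $\overline{F(\Omega)}$ in its interior. We always take $\epsilon_0$ small enough that every model satisfies (1) with $\rho$, and that $\hat F(\Omega)$ stays a fixed distance inside $\Omega_1$. Let $\Lambda$ bound the Lipschitz constants of all models. The constants $C,c>0$ never depend on the particular model or word.

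**Lemma 4.** *The following hold for every model $(g_a)$, including the true plant.*

*(a) Let $y_0,\dots,y_n$ be an orbit along a word, and let $\|x_{t+1}-g_{a_t}(x_t)\|\le\xi$. Write $U_t,S_t$ for the distances between the $u$- and $s$-coordinates of $x_t$ and $y_t$. Then*

$$\|x_t-y_t\|\le\max(\rho^tS_0,\rho^{n-t}U_n)+\frac{\xi}{1-\rho}. \tag{3}$$

*If one initial point lies on a leaf and the other is at distance $\varrho$ from that leaf, then*

$$\|x_t-y_t\|\le\frac1{1-\rho}\Big(\rho^t\varrho+\rho^{n-t}U_n+\frac\xi{1-\rho}\Big). \tag{4}$$

*(b) A mode maps each leaf onto a leaf. In the $u$-coordinate this map is a diffeomorphism with $\rho$-Lipschitz inverse. Hence an initial leaf and a terminal $u$-coordinate determine exactly one orbit along a word. We write $\mathrm{Jac}=|\det\partial u_n/\partial u_0|$ along the leaf.*

*(c) Consider two orbits along one word, possibly of different models, with derivative matrices $G_t,G_t'$ and leaf slopes $P_t,P_t'$. Let $\chi_t$ be the norm of $G_t-G_t'$ on the graph of $P_t$. Then*

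$$\|P_t-P_t'\|\le\rho^{2t}(\|P_0\|+\|P_0'\|)+C\max_{i<t}\rho^{t-i}\chi_i,\qquad \Big|\log\frac{\mathrm{Jac}}{\mathrm{Jac}'}\Big|\le C\Big(1+\sum_t\chi_t\Big). \tag{5}$$

*Proof.* (a) By (1) and Hadamard's global inverse theorem, the old $u$ is a $\rho$-Lipschitz function of the new $u$ and the old $s$. With $\Delta_t=\max(U_t,S_t)$, this gives

$$U_t\le\rho\max(U_{t+1}+\xi,S_t),\qquad S_{t+1}\le\rho\Delta_t+\xi.$$

Let $b_t$ be the right side of (3), and suppose that $\Delta_t-b_t$ has a positive maximum at $t$. The displayed inequalities give $\Delta_t\le\rho\Delta_{t'}+\xi$ for a neighbor $t'$ of $t$. Since $b_t\ge\rho b_{t'}+\xi$, this contradicts maximality. For (4), substitute $S_0\le\varrho+\rho\Delta_0$ into (3).

(b) For a vector $v$ tangent to a leaf, with image $v'$, (1) gives $|v_u|\le\rho|v_u'|$ and $|v_s'|\le\rho|v_u|$. Apply Hadamard's theorem again.

(c) Take tangent orbits along the two leaves that end at time $t$ with the same unit $u$-component. Both have norm at most $\rho^{t-i}$ at time $i$. The first satisfies the linear recursion of the second up to errors $\rho^{t-i}\chi_i$, so (3) gives the slope bound. The one-step matrices $D_{uu}+D_{us}P_t$ have bounded inverses and differ by at most $\chi_t+C\|P_t-P_t'\|$. Summing the differences of their log-determinants gives the second bound. $\square$

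We record the consequences used below.

**Coding.** Consider true orbits on $[-n,n]$ with $s_{-n}=0$ and $u_n=0$. Comparing them with the zero sequence in (3) shows that they are uniformly bounded. By (3) again, they converge to the unique bounded orbit $x_t(\omega)$.

Fix an integer $R$ such that the ball $\mathbb B$ of radius $R/2$ about the origin contains all $x_t(\omega)$ and the unit neighborhood of $\Omega$. If a model orbit $y_0,\dots,y_n$ in $\mathbb B$ follows $w$, and $\omega$ extends $w$, then

$$\|y_t-x_t(\omega)\|\le R\rho^{\min(t,n-t)}+C\epsilon_0. \tag{6}$$

For true orbits the last term is absent, and $\operatorname{dist}(y_n,\Gamma_w)\le R\rho^n$.

**Curvature.** Apply (5) to two orbits starting on one flat leaf. It shows that all images of flat leaves have uniformly Lipschitz slopes.

**Weights.** By (5), slopes started in the remote past converge along $x_t(\omega)$, and the limit is Hölder in $\omega$. Let $\varphi(\omega)$ be minus the logarithm of the resulting one-step Jacobian. With $\sigma$ the shift, define

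$$W(w)=\sup_{\omega\text{ extending }w}\ \exp\sum_{t<|w|}\varphi(\sigma^t\omega).$$

This is submultiplicative. By (5) and (6), orbits in any fixed bounded set satisfy

$$\big|\log(W(w)\,\mathrm{Jac})\big|\le C+C\epsilon_0|w|, \tag{7}$$

again without the last term for the true plant.

Two such orbits of one model along one word have summable distances. Their Jacobians are therefore comparable, and their reward sums differ by $O(1)$. Changing variables on flat leaves gives

$$\operatorname{vol}\{x\in\Omega:\text{the rollout from }x\text{ begins with }w\}\le C/\mathrm{Jac}, \tag{8}$$

where $\mathrm{Jac}$ is evaluated on any one such rollout.

## B Typical thresholds

Call $z\in\mathbb R$ *regular* for a finite measure if the mass of $[z-\varrho,z+\varrho]$ is $O(\varrho)$. By Lebesgue's differentiation theorem, almost every $z$ is regular. We define $Z$ as the set of points that fail to be regular for at least one of the countably many measures constructed in this appendix, with $R$ ranging over the integers. None of these measures depends on $\theta$.

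### B.1 Proof of Lemma 1

Let $\nu_*$ be a mixture, with positive coefficients, of all stationary finite-order Markov measures on $\mathcal A^{\mathbb Z}$ with positive rational transition probabilities. Put $H_j(\omega)=h_j(x_0(\omega))$. We require $\theta_j$ to be regular for the law of $H_j$ under $\nu_*$.

Suppose that a shift-invariant probability $\nu$ has $\nu(H_j=\theta_j)>0$. We may take $\nu$ ergodic, with entropy $h$. For each $\eta>0$, some component of $\nu_*$ has cross-entropy rate at most $h+\eta$ against $\nu$. Let $I_\ell$ be the cylinder of $\omega$ on $[-\ell,\ell)$. By the ergodic and Shannon–McMillan theorems, with $\nu$-probability tending to one,

$$\nu(I_\ell)\le e^{-2\ell(h-\eta)},\qquad \nu_*(I_\ell)\ge e^{-2\ell(h+2\eta)}.$$

Sum over such cylinders that meet $\{H_j=\theta_j\}$. By (6), for large $\ell$,

$$\nu_*\big(|H_j-\theta_j|\le R\rho^\ell\big)\ge\tfrac12e^{-6\eta\ell}\,\nu(H_j=\theta_j).$$

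For small $\eta$ this contradicts regularity. So no invariant measure charges $\{\kappa(x_0(\omega))=0\}$.

If the lemma failed, there would be segments of length tending to infinity on which a fraction $\tau$ of the margins tend to zero. A weak limit of their empirical measures would be invariant and would give that set mass at least $\tau$. $\square$

### B.2 Proof of Lemma 2

Call a segment *$\delta$-consistent* if $a_t=\pi(y_t)$ whenever $\kappa(y_t)>\delta$.

*Step 1: a volume count.* We claim that for each $\tau>0$ there is a $\delta>0$ with the following property. Let $\epsilon_0,\varrho\le\delta$, let $\Gamma$ be a leaf, and let $U\subset\mathbb R^{d_u}$. Consider the $\delta$-consistent model segments in $\mathbb B$ of length $\ell$ that start over $U$, within distance $\varrho$ of $\Gamma$. Their weight is at most

$$C_\tau e^{\tau\ell}\operatorname{vol}(U^+), \tag{9}$$

where $U^+$ is the $C(\varrho+\rho^\ell)$-neighborhood of $U$.

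To prove this, choose one segment $y$ for each word $w$. Let $E_w\subset\Gamma$ consist of the points whose orbit along $w$ ends with $u$-coordinate within $\delta$ of that of $y_\ell$. By (4), these orbits stay within $C\delta$ of $y$, and $E_w$ lies over $U^+$. By (7), its $u$-volume is at least $c_\delta e^{-C\delta\ell}W(w)$.

Fix a point of $\Gamma$. The words whose $E_w$ contain it form a tree, which can branch only where the margin is at most $C\delta$. By (6) and Lemma 1, each path in the tree has at most $\tau'\ell+C_\delta$ branchings, where $\tau'$ is arbitrarily small when $\delta$ is small. The point therefore lies in at most $|\mathcal A|^{\tau'\ell+C_\delta}$ of the sets. Summing volumes proves (9).

Finitely many $\delta$-neighborhoods of flat leaves cover $\mathbb B$. Hence all $\delta$-consistent segments in $\mathbb B$ have weight at most $C_\tau e^{\tau\ell}$, which proves (a).

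*Step 2: averaging over thresholds.* For rational $\theta'$ and $\delta'>0$, let $L_\ell(\theta',\delta')$ be the set of words of true segments in $\mathbb B$ of length $\ell$ that are $\delta'$-consistent for the thresholds $\theta'$. Draw $w$ from this set with probability proportional to $W(w)$, and draw $u$ uniformly from $\{|u|\le R\}$. Let $\nu_\ell$ be the law of $h_j(u,\Gamma_w(u))$, or zero if the set is empty.

We require $\theta_j$ to be regular for each measure $\sum_\ell\ell^{-2}\nu_\ell$. Then, for all $\ell$ and $\varrho$,

$$\sum_{w\in L_\ell}W(w)\operatorname{vol}\{|u|\le R:\kappa(u,\Gamma_w(u))\le\varrho\}\le C\ell^2\varrho\sum_{w\in L_\ell}W(w). \tag{10}$$

Choose $\delta'\in(\delta/4,\delta/2)$ and $\|\theta'-\theta\|_\infty<\delta/8$. By Step 1, the last sum is at most $C_\tau e^{\tau\ell}$. For small $\epsilon_0$, (3) shows that $L_\ell$ contains the word of every admissible model segment.

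*Step 3: near misses.* Fix the first half $w$ of a near miss. Its midpoint lies over a point $u$ with $\kappa(u,\Gamma_w(u))\le2A\rho^\ell$. For large $\ell$, (9) bounds the weight of the possible second halves by

$$C_\tau e^{\tau\ell}\operatorname{vol}\{|u|\le R:\kappa(u,\Gamma_w(u))\le C_A\rho^\ell\}.$$

Multiply by $W(w)$, sum using (10), and rename $\tau$. Small $\ell$ are absorbed in the constant. $\square$

### B.3 A covering estimate

**Lemma 5.** *Fix $c>0$ and use Lemma 2 with $\tau=c/80$. There is an $N_0$ such that the following holds for every model. Designate some words of length at least $N_0$ as rare, so that the rare words of each length $\ell$ have weight at most $e^{-c\ell}$. Then the admissible segments of length $n$ in which disjoint rare subwords cover at least $n/10$ positions have weight at most $Ce^{-cn/20}$.*

*Proof.* Suppose the rare subwords have lengths $\ell_1,\dots,\ell_i$. They contribute at most $e^{-3cn/40}\prod_j e^{-c\ell_j/4}$, and the gaps contribute at most $C_\tau^{i+1}e^{\tau n}$. Summing over starting positions and lengths gives at most

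$$C_\tau e^{\tau n-3cn/40}\Big(1+C_\tau\sum_{\ell\ge N_0}e^{-c\ell/4}\Big)^n.$$

Choose $N_0$ so that the parenthesis is at most $e^\tau$. $\square$

## C The true closed loop

### C.1 A graph of trajectory pieces

Set

$$C_0=\frac8{1-\rho},\qquad M_1=\frac{\Lambda C_0+1}{\rho^{-1}-\rho},\qquad M=M_1+C_0+3.$$

A word is *legal* if it is the word of an admissible true segment in $\Omega_1$. A word on $[-\ell,\ell)$ is *critical* if some extension $\omega$ has $\kappa(x_0(\omega))\le MR\rho^\ell$. Central subwords of critical words are critical.

By (6), a legal critical word is the word of an $(M+1)R$-near miss. By Lemma 2, those of length $2\ell$ have weight at most $\rho^{\ell/2}$ for large $\ell$.

Fix a large integer $K$, and from now on put $\delta=R\rho^K$. We require $(M+1)\delta$ to be smaller than $1$ and than the distance from $\Omega_1$ to the complement of $\Omega$. Call a legal word *covered* if critical subwords of length at least $2K$ cover at least half of it. Any finite family of intervals has a disjoint subfamily covering half of its union. So, for $K$ large, Lemma 5 gives

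$$\text{covered words of length }n\text{ have weight at most }Ce^{-cn}. \tag{11}$$

Position $t$ is a *cut* of a word if the block $[t-K,t+K)$ lies in the word but in no critical subword. Define a directed graph whose vertices are the $V=|\mathcal A|^{2K}$ possible blocks. An edge is a legal word of length $L>2K$ whose cuts are exactly $K$ and $L-K$. It runs from its first block to its last, and has *duration* $L-2K$. A path spells a word by overlapping these blocks, whose centers we call *junctions*. When weighting a path we drop $K$ symbols at each end, which changes $W$ by a bounded factor.

The graph has three properties.

**(G1) Decomposition.** A legal word either has no cut, or splits into an initial piece, a path and a final piece. Indeed, a critical subword cannot contain the block of a cut, so it lies within a single piece or edge. Apart from finitely many short words, all edges, end pieces and cut-free words are covered. By (11), their weights decay exponentially in their lengths.

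**(G2) Realization.** If $\omega$ is spelled by a bi-infinite path, then $x_t(\omega)$ is an orbit of $F$ within $\delta$ of $\Omega_1$. For every junction $t_0$,

$$\kappa(x_t(\omega))>M\delta\rho^{|t-t_0|}. \tag{12}$$

To see this, let $i$ be the distance from $t$ to the nearest junction. The window of radius $K+i$ about $t$ lies in one edge and contains an end block of that edge, so it is not critical. This gives (12). By (6), the legal segment of that edge is within $\delta\rho^i$ of $x_t(\omega)$ at time $t$. It therefore has positive margin and takes the same action.

**(G3) Uniqueness.** The cuts of the word spelled by a path are exactly its junctions, so the word determines the path. Non-cuts remain non-cuts when edges are joined. Conversely, a critical subword containing a junction block would have one of the windows used in (G2) as a central subword.

### C.2 Proof of Theorem 1

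We use two published results.

**Sinai's lemma** (Bowen, 1975, Lemma 1.6). *A Hölder function on $\mathcal A^{\mathbb Z}$ differs by a Hölder coboundary from a Hölder function of the nonnegative coordinates.*

**Gibbs measures** (Mauldin & Urbański, 2003, Chapter 2). *Consider the shift on infinite paths in a strongly connected graph with finitely many vertices and at most countably many edges. Let $\Phi_0,\Phi_1,\Phi_2$ have oscillation $O(\beta^n)$ on $n$-edge cylinders, for some $\beta<1$ and all $n\ge1$. Put $\Phi_z=\Phi_0+z_1\Phi_1+z_2\Phi_2$, and suppose that $\sum_e\sup_{[e]}\exp\Phi_z<\infty$ for $z$ near $0$. Then, for $z$ near $0$, there are a number $Q(z)$ and an ergodic invariant probability $m_z$ such that*

$$m_z[e_1\dots e_n]\asymp\exp\Big(\sum_{i<n}\Phi_z\circ\sigma^i-nQ(z)\Big)$$

*on each cylinder, with uniform constants. The function $Q$ is real-analytic, and $\partial_iQ(0)=\int\Phi_i\,dm_0$.*

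A periodic graph reduces to the aperiodic case by grouping edges according to the period.

Apply Sinai's lemma to $\varphi$ and to $r(x_0(\omega))$. On each strongly connected component containing a cycle, let $\Phi_0$ and $\Phi_1$ be the sums of the resulting functions over the duration of the first edge. Let $\Phi_2$ be minus that duration. Hölder continuity gives the oscillation bound, and (G1) gives summability.

By (G2), (G3) and Lemma 2(a), the sum of $W(w)e^{-p|w|}$ over all paths in a component is finite for every $p>0$. Hence $Q(0)\le0$. Call a component, and its vertices, *live* if $Q(0)=0$.

For a live component, extend $m_0$ to bi-infinite paths. Let $\mu$ be the normalized expectation of $\sum_t\delta_{x_t(\omega)}$, summed over the duration of the first edge. By (G2), $\mu$ is $F$-invariant and ergodic, and $\mu(\kappa=0)=0$. By the ergodic theorem and (6), the empirical measures along $m_0$-almost every path converge to $\mu$.

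*The basins cover almost all of $\Omega$.* From time one onward, every trajectory has a legal word. If that word has only finitely many cuts, then arbitrarily long prefixes are covered. By (8), (11) and Borel–Cantelli, this happens only on a null set. Almost every trajectory therefore eventually follows an infinite path in one component.

Fix the preceding finite word. By (7) and (8), the trajectories that continue with $e_1\dots e_n$ have volume at most $Ce^{nQ(0)}m_0[e_1\dots e_n]$. A component that is not live thus receives volume zero. In a live component the law of the path is dominated by a multiple of $m_0$, so the empirical measures converge to its $\mu$.

*Each live component is physical.* Fix a live vertex $v$. Let $z_v$ be the state at the center of $v$ on some extension, and let $U_v$ be the ball of radius $(M_1+2)\delta$ about $u(z_v)$.

By Egorov's theorem, there is a positive-measure set of paths from $v$ on which the empirical measures converge uniformly. Let $\mathcal P_T$ be their initial subpaths of duration $T$ that end at $v$. Junctions at $v$ have positive frequency almost surely, so the Gibbs property and Fatou's lemma give

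$$\liminf_{N\to\infty}\frac1N\sum_{T\le N}\sum_{w\in\mathcal P_T}W(w)>0. \tag{13}$$

For $w\in\mathcal P_T$, let $E_w$ be the set of initial states of true orbits along $w$ with $|s_0-s(z_v)|\le\delta$ and $u_T\in U_v$. By (3), these orbits stay within $(M_1+3)\delta\rho^{\min(t,T-t)}$ of the orbit of a bi-infinite path extending $w$. By (12), they are orbits of $F$ in $\Omega$.

For fixed $T$, the sets $E_w$ are therefore disjoint, and each has volume at least $cW(w)$. By (13), a positive-volume set of points lies in such a set for infinitely many $T$. The empirical measures of these points accumulate at $\mu$, and so converge to it almost everywhere. $\square$

### C.3 Two further estimates

**Lemma 6** (An accurate leaf). *Let $\epsilon>0$, $\bar\epsilon\le\epsilon$ and $n\ge1$. For each live vertex $v$ there is a leaf $\Gamma^v$, the image of a flat leaf under true modes, such that $\operatorname{dist}(z_v,\Gamma^v)\le3\delta$ and*

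$$\sum_{i\le n}\int_{U_v}\psi\big(F^i(u,\Gamma^v(u))\big)\,du\le Cn\epsilon.$$

*Proof.* Put $\Psi=\sum_{i\le n}\psi\circ F^i$. The function $\psi$ is bounded and is continuous almost everywhere for each physical measure. By Theorem 1,

$$\lim_{N\to\infty}\frac1N\sum_{T\le N}\int_\Omega\Psi\circ F^T\le Cn\epsilon.$$

Restrict the integrals to the disjoint sets $E_w$ above, and change variables to $(u_T,s_0)$. The density is at least $cW(w)$. By (13), the terminal leaf for some $w$ and $s_0$ satisfies the integral bound. By (3), its point over $u(z_v)$ is within $2\delta$ of the path's orbit, and hence within $3\delta$ of $z_v$. $\square$

For a word $w$, let $r(w)$ be the reward sum over its positions along any fixed extension. Put $r_+=\max_i\mu_i(r)$.

**Lemma 7** (Sums over legal words).

*(a) For some $c_0>0$, the legal words of length $N$ with no cut at a live vertex in $[0,N/4]$ have weight at most $Ce^{-c_0N}$.*

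*(b) For some $C'$ and all sufficiently small $\lambda\ge0$ and $\eta>0$,*

$$\sum_{w\text{ legal}}W(w)\exp\big(\lambda r(w)-(\lambda r_++C'\lambda^2+\eta)|w|\big)\le C\eta^{-V}.$$

*Proof.* A path visits at most $V$ components and never returns to one it has left. On a component that is not live, $Q$ is negative near zero. Together with (G1), this shows that paths avoiding live vertices have exponentially decaying weights.

A word in (a) begins with a subword of length greater than $N/4$, made of such a path and at most two edges, end pieces or cut-free words. These subwords have total weight at most $Ce^{-cN}$. Bound the remainder by Lemma 2(a) with small $\tau$.

For (b), consider a live component with measure $\mu$ and mean edge duration $\bar\ell\ge1$. Analyticity gives

$$Q(\lambda,p)=\bar\ell\,(\lambda\mu(r)-p)+O(\lambda^2+p^2).$$

At $p=\lambda r_++C'\lambda^2+\eta$ this is at most $-\eta/2$, provided $C'$ is large and $\lambda,\eta$ are small. By the Gibbs property, the paths in the component contribute at most $C\sum_ne^{-n\eta/2}\le C/\eta$. Other components, connecting edges, end pieces and cut-free words contribute bounded amounts. Multiply over at most $V$ components. $\square$

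## D Proof of Lemma 3

Say that a rollout is *attached at $t_0$ for $\ell$ steps* if, for some live vertex $v$,

$$\|y_{t_0}-z_v\|\le2\delta,\qquad \kappa(y_{t_0+i})\ge(M-2)\delta\rho^i\quad(0\le i<\ell).$$

*Step 1: attached rollouts become accurate.* Relabel time so that $t_0=0$, and suppose that $\ell\le n+1$. Take $\Gamma^v$ from Lemma 6 with $\epsilon=e^{-C_1n}$. Then $\operatorname{dist}(y_0,\Gamma^v)\le7\delta$.

Push $\Gamma^v$ forward by the *true* modes, using the rollout's actions. In the $i$-th image, let $D_i$ be the disc over the ball of radius $M_1\delta\rho^i$ about $u(y_i)$. The disc $D_0$ lies over $U_v$. For large $C_1$ and $n$, we prove the following by induction on $i\le\min(\ell,n)$.

1. Every point of $D_i$ is reached by an orbit of $F$ through $D_0,\dots,D_{i-1}$. The orbit $x^{(i)}$ ending at its center satisfies $\|x^{(i)}_t-y_t\|\le C_0\delta\rho^t$ for $t\le i$.
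2. If $i<\ell$, then $\pi=a_i$ on $D_i$. On that disc, $e_{a_i}$ and its derivative along the leaf are at most $\rho^{2n}$.

Suppose that $D_i$ is reached in this way. By item 2 at earlier times, $x^{(i)}$ satisfies the model recursion up to errors $\rho^{2n}$. Then (4) gives the distance bound in item 1.

If $i<\ell$, the whole disc lies within $(M_1+C_0)\delta\rho^i<\kappa(y_i)$ of $y_i$. The policy therefore equals $a_i$ on it. Let $G(u)$ be the value of $e_{a_i}$ at the point of $D_i$ over $u$. Lemma 6 and a change of variables give $\int\|G\|\le Cne^{Cn}\epsilon$. The derivative of $G$ is uniformly Lipschitz, by Assumption 4 and the curvature bound. Taylor's theorem and the equivalence of norms on affine functions, applied on sub-balls of radius $\varrho$, give

$$\sup\|G\|+\varrho\sup\|DG\|\le C\Big(\varrho^{-d_u}\int\|G\|+\varrho^2\Big).$$

Taking $\varrho=\rho^{3n}$ and $C_1$ large proves item 2.

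By Lemma 4(b), $f_{a_i}(D_i)$ contains a disc of radius $M_1\delta\rho^{i-1}$ about $f_{a_i}(x_i^{(i)})$. That point is within $(\Lambda C_0+1)\delta\rho^i$ of $y_{i+1}$. By the choice of $M_1$, the disc contains $D_{i+1}$. This completes the induction.

Set $A=R+1+1/(1-\rho)$. We draw two conclusions.

- Suppose the margin condition first fails at time $\ell\le n$. Item 1 places $y_\ell$ within $A\rho^\ell$ of the leaf $\Gamma_w$ of the preceding $\ell$ actions. Hence $y_0,\dots,y_{2\ell}$ is an $A$-near miss.
- Suppose the condition holds through time $i\in[n/4,n]$. Apply (5) to $x^{(i)}$ and the rollout, with $\chi_t\le C\rho^t$. Their slopes at time $i$ differ by at most $C\rho^i$. By item 2, the error and its derivative along the model leaf are at most $C\rho^{n/4}\le\zeta$ at $y_i$. If $i$ is not clean, it follows that $\kappa(y_i)\le\zeta/(1-\rho)$. The window of radius $\lfloor n/8\rfloor$ about $i$ is then an $A$-near miss.

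*Step 2: most blocks attach.* Put $c=\min(c_0/4,\tfrac18\log(1/\rho))$, and take the tolerance and $N_0$ from Lemma 5. For a large $N\ge2N_0$, designate two kinds of words as rare: the words of length $N$ in Lemma 7(a), and the words of $A$-near misses of length at least $N/2$. By Lemmas 2 and 7, they satisfy the hypothesis of Lemma 5.

With $N$ fixed, decrease $\epsilon_0$ so that every rollout block of length $N$ starting at a positive time has a legal word. This is possible because there are finitely many words of that length, and a limit of such blocks as $\epsilon_0\to0$ is an admissible true segment in $\Omega_1$.

If the block is not rare, it has a cut $t_0\in[K,N/4]$ at a live vertex $v$. For $t_0\le t\le N/2$, the window of radius $K+t-t_0$ about $t$ lies in the word and contains the block of that cut. It is therefore not critical. By (6), after decreasing $\epsilon_0$ once more,

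$$\|y_{t_0}-z_v\|\le2\delta,\qquad \kappa(y_t)\ge(M-1)\delta\rho^{t-t_0}-C\epsilon_0\ge(M-2)\delta\rho^{t-t_0}.$$

So the rollout attaches within $N/4$ steps and stays attached for more than $N/4$ steps. The tolerance is now fixed, independently of $n$.

*Step 3: scanning a window.* Let $n$ be large compared with $N$. Index the window by $[-n,n)$, with time $0$ not clean. Start a pointer at $-n$. While it is at most $-n/2$, inspect the next $N$ actions.

- If they form a rare word, mark it and advance the pointer by $N$.
- Otherwise the rollout attaches at a time $t_0$ given by Step 2. If its margin condition first fails at some $t\le0$, mark the near miss $[t_0,2t-t_0)$ and move the pointer to its end. This interval lies in the window.
- If the margin condition holds through time $0$, then $-t_0\ge n/4$. Keep only the near miss of radius $\lfloor n/8\rfloor$ about $0$, and stop.

In the first two cases, at least two thirds of each advance is marked. Thus, however the scan ends, disjoint rare words cover at least a tenth of the window. Lemma 5 bounds the total weight by $Ce^{-cn/10}$, which proves Lemma 3. $\square$

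## E Proof of Theorem 2

Let $\eta>0$ be small, and put $\lambda=\sqrt\eta$ and $n=\lceil C_2\log(1/\eta)\rceil$. Choose $C_2$ so that $\zeta\le\eta$ and $\eta^{-V}\le e^{c_1n/4}$. With $b=1/(4C_1C_2)$, Lemma 3 applies whenever $\eta\ge\bar\epsilon^{\,2b}$. We show that then, for every $T$,

$$\mathbb E\exp\Big(\lambda\sum_{t<T}(r(y_t)-r_+)\Big)\le\eta^{-C}e^{C\eta T}. \tag{14}$$

Put $p=\lambda r_++C_3\eta$, with $C_3$ large. Define the *cost* of a rollout segment of length $\ell$ as

$$\mathrm{Jac}^{-1}\exp\Big(\lambda\sum_tr(y_t)-p\ell\Big).$$

Costs multiply along a rollout. Choose one representative rollout for each word of length $T$. By (8), the expectation in (14) is at most $Ce^{C_3\eta T}$ times their total cost.

Take $\tau=c_1/20$, and decrease $\epsilon_0$ so that Lemma 2 applies and the term $C\epsilon_0$ in (7) is at most $\tau$. Take $\eta$ small enough that $\lambda\sup_\Omega|r|+|p|\le\tau$. We bound three kinds of pieces, counting each word at its largest cost.

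*Clean stretches.* Compare a stretch of clean positive times with the true orbit that has the same word, initial $s$ and terminal $u$. By (3), they are within $\zeta/(1-\rho)$, which is less than every margin on the stretch. The word is therefore legal. By (5), evaluated along the model leaf, the two log-Jacobians differ by at most $C(1+\zeta\ell)$. The reward sums differ by at most $C\zeta\ell$. By Lemma 7(b), clean stretches of all lengths have total cost at most $C\eta^{-V}$.

*Arbitrary stretches of length at most $n$.* By Lemma 2(a) and (7), their total cost is at most $Cne^{3\tau n}$.

*Windows about unclean times.* By Lemma 3 and (7), their total cost is at most $Ce^{-c_1n+4\tau n}$.

The first step has bounded cost, so we decompose each rollout from time one. At position $j$, find the first unclean time $t\in[j+n,T-n]$. Then $[j,t-n)$ consists of at most $n$ arbitrary steps followed by a clean stretch, either of which may be empty. Append the window $[t-n,t+n)$ and repeat. One round has total cost at most

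$$Cn\,\eta^{-V}e^{(7\tau-c_1)n}\le\tfrac12$$

for small $\eta$. When no such $t$ remains, the rest of the rollout is a clean stretch with at most $n$ arbitrary steps at each end. Its total cost is at most $\eta^{-C}$. Summing over the number of rounds proves (14).

*Part (a).* Take $x_0$ uniform on $\Omega$. By (14) and Markov's inequality,

$$\mathbb P\Big(\frac1T\sum_{t<T}r(y_t)\ge r_++(C+1)\sqrt\eta\Big)\le\eta^{-C}e^{-\eta T}.$$

Apply Borel–Cantelli with $\eta=\bar\epsilon^{\,2b}$, or along a sequence $\eta\downarrow0$ if $\bar\epsilon=0$. Replacing $r$ by $-r$ gives the lower bound. If $\bar\epsilon^{\,2b}$ is too large for (14), the claim holds after enlarging $C$, because $r$ is bounded on $\Omega$.

*Part (b).* Let $\mu$ be the unique physical measure, and put $S_T=\sum_{t<T}(r(y_t)-\mu(r))$. Applying (14) to $\pm r$ and using Jensen's inequality gives

$$\mathbb E|S_T|\le C\big(\sqrt\eta\,T+\eta^{-1/2}\log(1/\eta)\big).$$

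Summation by parts gives $J(\hat F)-H\mu(r)=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}S_T$. Take $\eta=\max(\bar\epsilon^{\,2b},\log(2H)/H)$. Then

$$\mathbb E\big|J(\hat F)-H\mu(r)\big|\le C\big(H\bar\epsilon^{\,b}+\sqrt{H\log(2H)}\big).$$

If this $\eta$ is too large for (14), the same bound follows from the boundedness of $r$. The true plant is a model with $\bar\epsilon=0$, so the bound also applies to $J(F)$. The triangle inequality gives (2). $\square$
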